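# Minimax Rates of the Weighted Bellman Residual for $Q^*$ Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kang, Yang, Yuan and Zhong use expert demonstrations to bound a weighted Bellman residual without assuming Bellman completeness. We determine how far their bound can be improved. Suppose that the density ratio is $\alpha$-Hölder and $Q^*$ is $\beta$-Hölder on a $d$-dimensional space with $d_x$ state coordinates. Given $n$ transitions, $m$ behavior and $m$ expert state–action pairs, and expert error $\zeta$, we prove a minimax lower bound of order
$$\zeta+n^{-1/2}+\Big[N\big(1+n^2/N\big)^{\min\{2\beta/d_x,\,1/2\}}\Big]^{-\alpha/d},\qquad N=n+m,$$
up to a factor $N^{o(1)}$. For small $\zeta$, we attain this rate for all $n,m,\alpha$ whenever $\beta\le1$, $d_x\le4$ or $\beta\ge d/2$, and in all remaining cases if $V^*$ is also smooth. In particular, when $m=O(n)$ and $\alpha<d/3$, no smoothness of $Q^*$ gives the parametric rate. The optimal estimator never reads the demonstrations.

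**Keywords:** Offline Reinforcement Learning, Density Ratio, Expert Demonstrations, Minimax Lower Bound, Temporal-Difference Learning.

## 1. Introduction

Offline reinforcement learning (RL) estimates the optimal action-value function $Q^*$ from a fixed dataset. Most guarantees require Bellman completeness, which asks the Bellman operator to preserve a function class. Kang et al. [1] avoid this condition. They evaluate an estimate by its average Bellman residual under the optimal policy,
$$\mathcal L(Q)=\big|\mathbb E_{P^*}[Q-\mathcal T^*Q]\big|,$$
and learn the required density ratio from expert demonstrations. Up to logarithms, their Theorem 4.1 gives
$$\mathbb E\mathcal L(\widehat Q)=O\big(\zeta+n^{-\beta/(d+2\beta)}+m^{-\alpha/(d+2\alpha)}\big).\tag{1}$$

The two powers in (1) are the usual rates for estimating a function. We show that neither is the right rate for $\mathcal L$. The right rate depends on the number $K$ of cells on which the data can control a Bellman residual. Smoothness of $Q^*$ increases $K$, and the density ratio then contributes an error $K^{-\alpha/d}$. The two smoothness indices therefore multiply in the exponent. Our contributions are as follows.

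- We prove a lower bound for all sample sizes, dimensions and smoothness indices. It holds for arbitrary estimators, even if the behavior and expert policies share their state distribution.
- We construct an estimator that matches it, up to $N^{o(1)}$, in the regimes stated in the abstract. For $m=O(n)$ and $\zeta=0$, the minimax exponent is
$$\min\Big\{\frac12,\ \frac{3\alpha}{2d},\ \frac\alpha d\Big(1+\frac{2\beta}{d_x}\Big)\Big\}.$$
For example, with two-dimensional states and actions, $\alpha=\beta=1$ and $m=n$, the bound (1) is $n^{-1/6}$ and the minimax rate is $n^{-3/8+o(1)}$.

### 1.1 Related Work

Weighted average Bellman errors are studied in [2, 3], and occupancy weights replace completeness in [4]. Minimax results for estimating a smooth $Q$-function in norm appear in [5, 6]. These concern other losses and impose further conditions on the dynamics. We know of no published lower bound for the criterion and model of [1].

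For the classical missing-data mean, the known lower bound has root-$n$ threshold $\alpha+\beta=d/2$ [7], so either smoothness index can compensate for the other. Here it cannot.

Our lower bound borrows three ideas. Hiding light atoms among heavy ones comes from closeness testing, where samples of sizes $n\le N$ can handle an alphabet of size about $n\sqrt N$ [8, 9]. Converting signed interpolation weights into moment-matched priors is standard [10]; Aronow and Lopatto [11] use it for variance estimation under rough design. Randomizing many copies of a state is used in offline RL lower bounds [12].

The estimator is a multilevel version of gradient temporal-difference learning [13]. We analyze its second moments in the manner of averaged least squares [14].

### 1.2 Outlines

Section 2 fixes the setting, Section 3 defines the estimator, and Section 4 states the results. Section 5 lists what remains open. Appendices A and B contain the proofs.

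## 2. Preliminaries

### 2.1 Notations

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\preceq$ for the semidefinite order. Constants $c,C$ do not depend on $n,m,\zeta$. The symbol $\lesssim$ hides a constant times a fixed power of $\log(2N)$, for scalars and for matrices. The Hölder ball $\mathcal H^\varsigma$ is that of [1], with a fixed radius $H_0>1$. Throughout,
$$N=n+m,\quad \rho=\frac nN,\quad \bar n=\max\Big\{1,\frac{n^2}N\Big\},\quad s=\min\Big\{\frac\beta{d_x},\frac14\Big\},\quad \delta=\bar n^{-s},\quad K=\frac N{\delta^2}.$$

### 2.2 Markov Decision Process

Let $\mathcal X=[0,1]^{d_x}$ and $\mathcal A=[0,1]^{d_a}$, with $d_x,d_a\ge1$ and $d=d_x+d_a$. Rewards lie in $[0,R_{\max}]$, and $\gamma\in(0,1)$ is fixed. The reward $R$ and the next state $X'$ are independent given $z=(x,a)$. Put
$$V_Q(x)=\sup_aQ(x,a),\qquad \mathcal T^*Q(z)=\mathbb E[R+\gamma V_Q(X')\mid z],\qquad V^*=V_{Q^*}.$$

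Let $P^b,P^e,P^*$ be the state–action laws of the behavior policy, the expert, and a policy that is greedy for $Q^*$. The data are three independent i.i.d. samples:

- $\mathbb D$ contains $n$ transitions $o=(z,r,x')$ with $z\sim P^b$;
- $\mathbb S^b$ contains $m$ draws from $P^b$;
- $\mathbb S^e$ contains $m$ draws from $P^e$.

We write $\nu$ for the law of a transition and $\|\cdot\|_p$ for the $L^p(\nu)$ norm. As in the analysis of [1], we assume neither regularity of $P^b$ nor stationarity or coverage of next states. Since $\mathcal L(Q^*)=0$, the excess risk is $\mathcal L$ itself.

### 2.3 Multilevel Features

Partition $[0,1]^k$ into dyadic cubes of side $2^{-\lfloor j/k\rfloor}$. Let $\chi_j^{(k)}$ list the monomials of degree at most $d$ in the rescaled coordinates of each cube, extended by zero. Normalize it by a constant so that $|\chi_j^{(k)}|\le1$.

Let $f$ be Hölder of order at least $tk$, where $0<t\le1/2$. Differences of its piecewise Taylor polynomials at consecutive levels give vectors $y_j$ with
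$$\|y_j^\top\chi_j^{(k)}\|_\infty\le C2^{-jt},\qquad |y_j|^2\le C2^{j(1-2t)},\qquad \Big\|f-\sum_{j\le J}y_j^\top\chi_j^{(k)}\Big\|_\infty\le C2^{-Jt}.\tag{2}$$

Stack the $\chi_j^{(d)}$ for $0\le j\le2\log_2N$ and divide by the square root of the number of levels. Call the result $\chi$, so that $|\chi|\le1$. Set $\Sigma=\int\chi\chi^\top d\nu$ and $\|y\|_\Sigma^2=y^\top(\Sigma+I/N)y$.

## 3. Methodology

We may assume that $n$ exceeds a constant. Split $\mathbb D$ into four equal parts and $\mathbb S^b$ into two. Stages 1 and 2 below use the averaged recursion
$$\xi_0=0,\qquad \xi_{t+1}=\xi_t+\eta\Big(\Delta_t-\frac{\xi_t}T\Big),\qquad \bar\xi=\sum_{t<T}\frac{2(T-1-t)}{T(T-1)}\,\xi_t,\tag{3}$$
where $\eta=(\log N)^{-C_0}$ for a large constant $C_0$.

**Stage 0: Test functions.** Let $\widehat\Sigma$ be the empirical version of $\Sigma$ on the first parts of $\mathbb D$ and $\mathbb S^b$. Let $\lambda=C_1\log N/N$ with $C_1$ large. Apply Gram–Schmidt to the coordinate vectors in the inner product $\widehat\Sigma+\lambda I$, *from the finest level to the coarsest*. For each resulting vector $\tilde e_i$, put $f_i=\tilde e_i^\top\chi$. Split $f_i$ by magnitude:
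$$f_{i,0}=f_i\mathbf 1\{|f_i|\le1\},\qquad f_{i,l}=f_i\mathbf 1\{2^{l-1}<|f_i|\le2^l\},\quad 1\le l\le\log_2N.$$
Let $h=(f_{i,l})$ and $\mathsf A(z,\tilde z)=h(z)^\top h(\tilde z)$.

**Stage 1: Value fit.** This stage uses the second part of $\mathbb D$ and returns two functions $q(z)$ and $V(x)$. Their temporal difference is
$$g(o)=r+\gamma V(x')-q(z).$$
If $n^2<N$, we skip the stage and take $q=V=0$.

Otherwise, let $T=\lfloor n/4\rfloor$. For $0\le j\le\log_2\bar n$, set $t_j=2^j/\bar n$, $\lambda_j=t_j^{2s}$, $c_j=\rho\,t_j^{1-2s}$, and
$$\phi=\frac h{\sqrt T},\qquad \psi_j(o)=\frac{\sqrt{c_j}}2\Big(\chi_j^{(d)}(z),\ \chi_j^{(d_x)}(x),\ -\gamma\chi_j^{(d_x)}(x')\Big).$$
Place these vectors in orthogonal blocks of one Euclidean space, and write $\psi=\sum_j\psi_j$. Run (3), with a fresh transition at each step and
$$\Delta_t=\phi\,(r-\psi^\top\xi_t)+\sum_j\psi_j\,(\phi^\top\xi_t-\lambda_j\psi_j^\top\xi_t).$$
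Read off $q$ and $V$ from $\psi(o)^\top\bar\xi=q(z)-\gamma V(x')$.

When $\beta\ge d/2$, we use a variant instead. Let $g_Q(o)=r+\gamma V_Q(x')-Q(z)$. Let $\widehat F(Q)$ be the inner product of the empirical means of $hg_Q$ on two halves of the sample. Take $q$ to minimize $\widehat F$ over a minimal $\delta$-net of $\mathcal H^\beta$ in the supremum norm, and put $V=V_q$.

**Stage 2: Correction.** Run (3) with $T=\lfloor N/5\rfloor$ and
$$\Delta_t=\rho^{-1}B_t\,\chi(\tilde z_t)g(\tilde o_t)-\chi(z_t)\chi(z_t)^\top\xi_t.$$
The $z_t$ come from the third part of $\mathbb D$ and the second part of $\mathbb S^b$. The $B_t$ are independent Bernoulli$(\rho)$ variables. Whenever $B_t=1$, a fresh $\tilde o_t$ is taken from the last part of $\mathbb D$. Put $u=\chi^\top\bar\xi$.

**Output.** Draw $a_0$ uniformly from $\mathcal A$, let $C_*=\|q+u-V\|_\infty/(1-\gamma)$, and set
$$\widehat Q(x,a)=\begin{cases}q(x,a)+u(x,a)+\gamma C_*,&a\ne a_0,\\ V(x)+C_*,&a=a_0.\end{cases}$$
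Then $V_{\widehat Q}=V+C_*$, and $P^b(a=a_0)=0$ almost surely. With $w^*=dP^*/dP^b$, it follows that
$$\mathcal L(\widehat Q)=\Big|\int w^*(g-u)\,d\nu\Big|.\tag{4}$$
As a safeguard, we output zero if Stage 2 runs out of transitions or if $\|\widehat Q\|_\infty>N^2$. The procedure uses neither $\mathbb S^e$ nor $\alpha$.

## 4. Theoretical Analysis

The first two assumptions are the hypotheses behind (1). Fix $0<\Phi<1<\Psi$ and $\zeta\in[0,1]$.

**Assumption 4.1.** The ratio $w^e=dP^e/dP^b$ lies in $\mathcal H^\alpha$ and takes values in $[\Phi,\Psi]$. Moreover, $\|1-dP^*/dP^e\|_2\le\zeta$.

**Assumption 4.2.** $Q^*\in\mathcal H^\beta$.

**Assumption 4.3.** $V^*$ is Hölder of order $\min\{\beta,d_x/4\}$, with radius $2dH_0$.

Let $\mathcal M$ be the model given by Assumptions 4.1 and 4.2. Let $\mathcal M_0$ be the submodel that also satisfies Assumption 4.3. Maximizing over actions preserves Hölder continuity up to order one, so
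$$\mathcal M_0=\mathcal M\quad\text{if }\beta\le1\text{ or }d_x\le4.$$
Write $\mathfrak R(\cdot)=\inf_{\widehat Q}\sup\mathbb E\mathcal L(\widehat Q)$. The infimum is over randomized estimators with bounded measurable outputs. No common bound on the outputs is imposed.

**Theorem 4.1 (Lower bound).** For every $\varepsilon>0$ there is $c>0$ such that, for all $n\ge1$, $m\ge0$ and $\zeta\in[0,1]$,
$$\mathfrak R(\mathcal M)\ge\mathfrak R(\mathcal M_0)\ge c\big(\zeta+n^{-1/2}+N^{-\varepsilon}K^{-\alpha/d}\big).$$

**Theorem 4.2 (Upper bound).** The estimator of Section 3 satisfies
$$\mathbb E\mathcal L(\widehat Q)\lesssim\zeta+n^{-1/2}+K^{-\alpha/d}$$
uniformly in each of the following cases:

1. over $\mathcal M_0$, if $\zeta\le\delta$ or $\beta\ge d/4$;
2. over $\mathcal M$, if $\beta\ge d/2$.

If Stage 1 is skipped, the bound holds over $\mathcal M$ for all parameters, with $N$ in place of $K$.

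**Remark 4.1.** In cases 1 and 2, the theorems determine the minimax risk up to $N^{o(1)}$. The condition $\zeta\le\delta$ holds whenever $\zeta\le n^{-1/4}$. In these cases the expert sample cannot improve the exponent, whatever its size $m$. All the gain from a large $m$ comes from the unlabeled behavior pairs. The last statement of Theorem 4.2 improves both powers in (1) throughout $\mathcal M$.

**Remark 4.2.** Take $\beta\ge d/2$ and $\zeta=0$, so that $K=\max\{N,n\sqrt N\}$. Up to subpolynomial factors, the parametric rate has the following exact requirement.

| Smoothness of $w^e$ | Necessary and sufficient $m$ |
|---|---|
| $\alpha\ge d/3$ | $0$ |
| $d/4\le\alpha<d/3$ | $n^{d/\alpha-2}$ |
| $\alpha<d/4$ | $n^{d/(2\alpha)}$ |

**Remark 4.3.** The criterion $\mathcal L$ tests one scalar equation, which the constant $\mathbb E_{P^*}R/(1-\gamma)$ also solves. Our output step uses this freedom by placing the maximum of $\widehat Q$ on a null set of actions. Theorem 4.2 certifies that the lower bound is sharp. It makes no claim about the greedy policy of $\widehat Q$.

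**Proof Sketch of Theorem 4.1.** Two next states have a value gap proportional to an unknown $\vartheta\in\{1,2\}$. The design has about $N$ cells. A cell of type $(L,\tau)$ has about $L$ atoms, on which the dynamics fluctuate with amplitude $\tau$. The next lemma hides cells with $M\approx\delta^{-2}$ atoms and amplitude one among cells with few atoms and amplitude $M^{-1/2}$.

**Lemma 4.1.** For each integer $D\ge1$ there is $c_0>0$ with the following property. For an integer $M>D+1$, let $\mathsf a_0$ be uniform on
$$\mathcal G=\{1,\dots,D+1\}\times\{i/(D\sqrt M):i\in\mathbb Z,\ |i|\le D\}.$$
There is a probability $\mathsf a_1$ on $\mathcal G\cup\{(M,1)\}$, with mass $c_0$ at $(M,1)$, such that $\tau^jL^{-l}$ has the same mean under $\mathsf a_0$ and $\mathsf a_1$ whenever $0\le j\le2l\le2D$.

An estimator that is accurate under both mixtures must identify $\vartheta$. Under $\mathsf a_0$, only the roughly $\bar n$ cells that contain two transitions are informative about $\vartheta$. If $M\gg\sqrt{\bar n}$, their signal is below the noise. If $M\gg\bar n^{2\beta/d_x}$, Hölder perturbations of $V^*$ cancel it.

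**Proof Sketch of Theorem 4.2.** Stage 0 produces a kernel that is bounded on every $L^p$, however irregular the design.

**Lemma 4.2.** With probability at least $1-N^{-3}$, the following hold:

- $|h|^2\le N$;
- $\sup_z\int|\mathsf A(z,\cdot)|\,d\nu\lesssim1$ and $\int hh^\top d\nu\lesssim I$;
- every $\chi^\top y$ equals $h^\top y'$ for some $y'$ with $|y'|\lesssim\|y\|_\Sigma$.

Stage 1 is deliberately undersmoothed. Its residual need not be small in norm, but it is small against each fixed test function.

**Lemma 4.3.** In cases 1 and 2 of Theorem 4.2, condition on a Stage 0 sample as in Lemma 4.2. Put $\bar v(o)=\mathbb E\,g(o)^2$. Then, for every $y$,
$$\|\bar v\|_1\lesssim1,\qquad\int(\chi^\top y)^2\bar v\,d\nu\lesssim n\delta^2\|y\|_\Sigma^2,\qquad\mathbb E\Big(\int\chi^\top y\;g\,d\nu\Big)^2\lesssim\delta^2\|y\|_\Sigma^2.\tag{5}$$

Stage 2 alone would resolve $w^e$ on $N$ cells. The factor $\delta^2$ in (5) raises this resolution to $K=N/\delta^2$.

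## 5. Conclusion

We have identified the minimax exponent of the weighted Bellman residual, including its dependence on both sample sizes. The lower bound holds for all parameters, but the bounds are not shown to match in two regions:

- on the full model $\mathcal M$, when $d_x\ge5$ and $1<\beta<d/2$;
- when $\beta<d/4$ and $\delta<\zeta<N^{-\alpha/d}$.

We have not determined the subpolynomial factors. Our hard instances move to states that the behavior data do not cover, so stationarity or coverage assumptions may permit faster rates.

## Appendix A. Proofs of Lemmas and Theorems

### A.1 Proof of Lemma 4.1

Let $\ell_L$ be the Lagrange polynomials for the nodes $1/L$, $1\le L\le D+1$, and let $\tau_i=i/(D\sqrt M)$. For each $L$, solve
$$\sum_{|i|\le D}e_{L,i}\,\tau_i^j=\ell_L(1/M)\,(L/M)^{\lceil j/2\rceil},\qquad0\le j\le2D.$$
After multiplying the $j$th equation by $M^{j/2}$, this is a fixed Vandermonde system with a bounded right side. Hence $|e_{L,i}|\le C(D)$.

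For $j\le2l\le2D$, interpolation of the monomial of degree $l-\lceil j/2\rceil$ gives
$$\sum_{L,i}e_{L,i}\,\tau_i^jL^{-l}=M^{-l}.$$
In particular, the weights sum to one. Obtain $\mathsf a_1$ from $\mathsf a_0$ by adding mass $c_0$ at $(M,1)$ and subtracting $c_0e_{L,i}$ at $(L,\tau_i)$. For small $c_0$, this is a probability with the required moments. ∎

### A.2 Proof of Theorem 4.1

Put $r_0=\min\{R_{\max},1-\gamma\}/4$. First take $P^b=P^e=P^*$ and any fixed transition kernel. Let all rewards be $2r_0$ times a Bernoulli variable with mean $1/2\pm1/(8\sqrt n)$. For every $Q$, the signed losses in these two instances differ by $r_0/(2\sqrt n)$. The data laws have total variation at most $1/2$, so the risk is at least $cn^{-1/2}$.

This also settles bounded $N$. Below, limits are as $N\to\infty$, uniformly in $n\le N$.

**Step 1: Geometry.** Fix $\varepsilon\in(0,1)$ and an integer $D>1/\varepsilon$. Set
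$$k=\lceil\bar nN^\varepsilon\rceil,\qquad B=k\lceil N^{1+\varepsilon}/k\rceil,\qquad M=\lceil k^{2s}\rceil.$$
Then $B\asymp N^{1+\varepsilon}$, $M\to\infty$ and $BM\le CN^{2\varepsilon}K$.

Choose $2BM$ grid points in $\{x_1\le1/3\}\times\mathcal A$, separated by $c(BM)^{-1/d}$. Arrange them in pairs $(z^+,z^-)$ with a common state, and call each pair a *site*. Group the sites into $B$ *cells* of $M$ sites, and the cells into $k$ equal *blocks*.

In $\{x_1\ge2/3\}$, fix two states $x^\pm$ and a cube away from both. In this cube, choose two states $x_b^\pm$ for each block $b$, all separated by $ck^{-1/d_x}$.

**Step 2: Four priors.** We define priors $\Pi_{\vartheta,\iota}$ for $\vartheta\in\{1,2\}$ and $\iota\in\{0,1\}$. Each block independently draws a parameter $(\theta,\lambda)$. Call the block *plain* if $(\theta,\lambda)=(\vartheta,0)$.

If $s=1/4$, all blocks are plain. Otherwise, put $\lambda^{(i)}=\sqrt M(1+i/D^2)/2$ for $0\le i\le D^2$. Choose weights $e_i$ such that $\sum_ie_iP(\lambda^{(i)})=P(0)$ for all polynomials $P$ of degree at most $D^2$. These weights depend only on $D$. Writing $[\cdot]$ for a point mass, draw $(\theta,\lambda)$ from the probability proportional to
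$$[\vartheta,0]+\sum_ie_i\,[3-\vartheta,\lambda^{(i)}]+\sum_i|e_i|\big([1,\lambda^{(i)}]+[2,\lambda^{(i)}]\big).\tag{6}$$

Each cell independently draws a type $(L,\tau)$. It uses $\mathsf a_\iota$ in a plain block and $\mathsf a_0$ otherwise. It then draws $L$ of its sites uniformly with replacement, and attaches an independent uniform sign to each draw. Each draw gives $P^b$-mass $1/(2BL)$ to each of its two points.

Let $\bar\sigma$ be the mean sign at a site, with $\bar\sigma=0$ at undrawn sites. For an amplitude $\mu\in(0,1/2]$, put
$$w^*(z^\pm)=1\pm\mu\bar\sigma,\qquad\varphi(z^\pm)=\pm\tau\bar\sigma.$$
Then $P^b$ and $P^*=w^*P^b$ have the same state marginal, and both give mass $1/B$ to every cell. Also $|\varphi|\le1$ and $|\lambda\varphi|\le1$.

We use two choices for the expert:

- $\mu=c(BM)^{-\alpha/d}$ and $P^e=P^*$. Extend $w^*$ by disjoint smooth bumps that are constant near their centers.
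- $\mu=\zeta/2$ and $P^e=P^b$, if $\zeta>0$.

Both satisfy Assumption 4.1. As $\varepsilon$ is arbitrary, it suffices to prove that the risk is at least $c\mu$ for each.

**Step 3: Dynamics.** Let $U$ be a sum of disjoint smooth bumps, vanishing on $\{x_1\le1/3\}$, with
$$U(x^\pm)=\mp\vartheta,\qquad U(x_b^\pm)=\pm(\vartheta-\theta_b)/\lambda_b.$$
For a plain block, set $U(x_b^\pm)=0$. Other blocks occur only if $s=\beta/d_x$, and then $|U(x_b^\pm)|\le2k^{-\beta/d_x}$. So $U$ has bounded $\beta$-Hölder norm. Put $V=r_0/(1-\gamma)+\kappa U$ for a small constant $\kappa>0$.

From a point in block $b$, the process moves to one of the four states $x^\pm,x_b^\pm$. It pays $r_0+\gamma\kappa Y/2$, where $Y=\pm1$. Let $S=\pm1$ at $x^\pm$ and $S'=\pm1$ at $x_b^\pm$, both being zero elsewhere. Consider the following joint law of $(X',Y)$:
$$\frac18\Big[1+\frac{SY+\varphi\,(S+\lambda S'+\theta Y)}{16}\Big].\tag{7}$$
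Under it, $Y$ has mean $\bar Y=\theta\varphi/16$, and $X'$ has law $p_X=\frac14[1+\varphi(S+\lambda S')/16]$. Summing over the four states gives $\sum U=0$ and $\sum(S+\lambda S')U=-2\theta$. Therefore
$$\mathbb E[Y/2+U(X')]=0,\tag{8}$$
which is the Bellman equation for $V$ at this point.

To make rewards and transitions conditionally independent, we write (7) as a mixture. Define
$$\mathsf c(x')=\operatorname{Cov}(Y,\mathbf 1\{X'=x'\})=\frac{S-\bar Y\varphi(S+\lambda S')}{64},\qquad t^2=\frac\vartheta{16}-\bar Y^2\in\Big[\frac3{64},\frac18\Big].$$
Then (7) is the equal mixture of the two product laws with $\mathbb EY=\bar Y\pm t$ and $X'\sim p_X\pm\mathsf c/t$. These are valid laws because $|\bar Y|\le1/8$, $|\mathsf c|\le9/512$ and $p_X\ge15/64$. Both satisfy (8), since $\sum\mathsf cU=-t^2/2$.

Replace each point by $I\ge n^2N/\mu$ equally weighted copies. The copies differ slightly in the action and share the value of $w^*$. Each copy independently receives one of the two product laws, with equal probability. At all other state–action pairs, the process stays at $x$ and pays $(1-\gamma)V(x)$.

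Now $Q^*(x,a)=V(x)$, so every policy is optimal. For small $\kappa$, every instance belongs to $\mathcal M_0$. If Lebesgue densities are wanted, the copies may be replaced by tiny congruent cubes without changing the argument.

**Step 4: The data law does not depend on $\iota$.** Call a cell *active* if it contains at least two transitions. Let $\mathcal E$ be the event that

- no cell contains more than $D$ observations,
- no block contains more than $D$ active cells, and
- no copy carries two transitions.

Observations fall into cells uniformly and independently of all parameters. Hence
$$\Pr(\mathcal E^c)\le B(2N/B)^{D+1}+k\big(n^2/(Bk)\big)^{D+1}+n^2/I=o(1).$$
On $\mathcal E$, averaging over the laws assigned to the copies gives exactly the likelihood of (7).

Fix the block parameters, and consider $J\le D+1$ observations in a cell of type $(L,\tau)$. Give observation $i$ the score
$$y_i=0,\qquad y_i=\pm\mu,\qquad\text{or}\qquad y_i=\pm\tau\,\frac{S+\lambda S'+\theta Y}{16+SY},$$
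according as it is a pair from $P^b$, a pair from $P^*$, or a transition. The sign is that of its point $z^\pm$. Up to a factor free of all parameters, the likelihood is
$$\prod_{i\le J}\frac1L\sum_{l\le L}\mathbf 1\{\text{draw }l\text{ is the site of }i\}\,(1+\sigma_ly_i),$$
where $\sigma_l$ is the sign of draw $l$. Expand the product and average over draws and signs. The result is
$$\sum_{\mathcal P}L^{-(J-|\mathcal P|)}\prod_{l<|\mathcal P|}\Big(1-\frac lL\Big)\,M^{-|\mathcal P|}\prod_{E\in\mathcal P}\mathbb E_\sigma\prod_{i\in E}(1+\sigma y_i).\tag{9}$$
The sum is over partitions $\mathcal P$ of the observations in which each part lies at a single site.

Singleton parts contribute the factor one. So the term for $\mathcal P$ has degree at most $2(J-|\mathcal P|)$ in $\tau$. It is divisible by $L^{-(J-|\mathcal P|)}$ and has degree at most $D$ in $1/L$. By Lemma 4.1, (9) has the same mean under $\mathsf a_0$ and $\mathsf a_1$.

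This has two consequences on $\mathcal E$.

- The data and the block parameters have the same joint law under $\Pi_{\vartheta,0}$ and $\Pi_{\vartheta,1}$.
- Given the data and the block parameters, the posterior mean of the measure $P^*$ is the same under both priors. Indeed, its mass at a copy is proportional to the ratio of the cell likelihoods with and without one further draw from $P^*$ at that copy.

**Step 5: An accurate estimator identifies $\vartheta$.** Fix an estimator, and regard its randomness as part of the data. Put
$$v=\frac{V_{\widehat Q}(x^+)-V_{\widehat Q}(x^-)}{2\kappa}.$$
At any copy $z$ in a plain block, the next state has law $\frac14(1+2\,\mathbb E[S\mid z]\,S)$. Together with (8), this gives
$$(\widehat Q-\mathcal T^*\widehat Q)(z)=F(z)-\gamma\kappa\,(v+\vartheta)\,\mathbb E[S\mid z],$$
where the function $F$ is determined by $\widehat Q$.

Let $m_\iota$ be the posterior mean of $\int(\widehat Q-\mathcal T^*\widehat Q)\,dP^*$ under $\Pi_{\vartheta,\iota}$, given the data and the block parameters. Cells are independent under this posterior. Those outside plain blocks have the same posterior for both values of $\iota$. By Step 4, the contributions of $F$ also agree on $\mathcal E$, however large $F$ is. Thus
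$$m_0-m_1=\gamma\kappa\,(v+\vartheta)\,(A_1-A_0),$$
where $A_\iota$ is the posterior mean of $\int\mathbb E[S\mid z]\,dP^*$ over the plain blocks.

In $A_\iota$ we may replace $\mathbb E[S\mid z]$ by $\varphi/32$. The error comes only from copies that carry a transition, and is at most $2n/I=o(\mu)$. After this replacement, a cell contributes
$$\frac{\mu\tau}{32B}\sum_{\text{sites}}\frac{\text{number of draws at the site}}L\,\bar\sigma^2.$$
For types in $\mathcal G$, this is at most $\mu/(B\sqrt M)$ in absolute value. For the type $(M,1)$, it is nonnegative. For that type, the prior mean of the sum is the expected fraction of sites drawn, which is at least $1/2$.

A cell with no observation keeps its prior, and at most $2N=o(B)$ cells contain observations. With probability $1-o(1)$, a fixed positive fraction of the blocks are plain. Hence $A_1-A_0\ge c\mu$ with probability $1-o(1)$.

The posterior risk is at least $|m_\iota|$. So the Bayes risks under $\Pi_{\vartheta,0}$ and $\Pi_{\vartheta,1}$ sum to at least
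$$c\mu\,\big[\Pr\nolimits_{\vartheta,0}\big(|v+\vartheta|\ge1/2\big)-o(1)\big].\tag{10}$$

**Step 6: The data do not identify $\vartheta$.** We show that the data laws under $\Pi_{1,0}$ and $\Pi_{2,0}$ have total variation $o(1)$. By Step 4, we may use (7) and work on $\mathcal E$. Under $\mathsf a_0$, the amplitude $\tau$ is symmetric and independent of $L$, the draws and the signs. So the likelihood of an inactive cell does not depend on $(\theta,\lambda)$.

Suppose $s=1/4$. Then $\lambda=0$ and $|\tau|\le M^{-1/2}$. By symmetry of $\tau$, the likelihood of an active cell is $1+O(1/M)$ times its value at $\tau=0$. Given the allocation of observations to cells, the squared Hellinger distance is therefore at most $CM^{-2}$ times the number of active cells. Its expectation is at most $Cn^2/(BM^2)=o(1)$.

Suppose $s<1/4$. On $\mathcal E$, the likelihood $P_\theta(\lambda)$ of a block is a polynomial of degree at most $D^2$ in $\lambda$. Its integral against (6) is
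$$P_1(0)+P_2(0)+\sum_i|e_i|\big(P_1(\lambda^{(i)})+P_2(\lambda^{(i)})\big).$$
Neither this integral nor the total mass of (6) depends on $\vartheta$. The two laws thus agree on $\mathcal E$.

Finally, at least one of $|v+1|$ and $|v+2|$ is at least $1/2$. Summing (10) over $\vartheta$ shows that one of the four Bayes risks is at least $c\mu$. ∎

### A.3 Proof of Lemma 4.2

Apply Lemma B.2(a) to the matrices $\chi\chi^\top+\lambda I$, conjugated by $(\Sigma+\lambda I)^{-1/2}$ and divided by the sample size. With probability at least $1-N^{-3}$,
$$\tfrac12(\Sigma+\lambda I)\preceq\widehat\Sigma+\lambda I\preceq2(\Sigma+\lambda I).$$
Hence $\|f_i\|_2^2\le2$. Moreover, $|h|^2=\sum_if_i^2=\chi^\top(\widehat\Sigma+\lambda I)^{-1}\chi\le N$.

We claim that $\tilde e_i$ involves only coordinates whose cubes lie in the cube of coordinate $i$. Each earlier cube is either contained in this cube or disjoint from it. By induction, the vectors attached to disjoint cubes are orthogonal to coordinate vector $i$, which proves the claim. Consequently, only $O(\log N)$ of the $f_i$ are nonzero at any point.

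The splitting gives $\|f_{i,l}\|_\infty\|f_{i,l}\|_1\le\max\{1,2\|f_i\|_2^2\}\le4$. Therefore
$$\int|\mathsf A(z,\cdot)|\,d\nu\le\sum_{i,l}|f_{i,l}(z)|\,\|f_{i,l}\|_1\le C\log N.$$
By Schur's test, the integral operator with kernel $\mathsf A$ has norm $\lesssim1$. It has the same nonzero eigenvalues as $\int hh^\top d\nu$.

Finally, write $y=\sum_iy_i\tilde e_i$. Then $\sum_iy_i^2=y^\top(\widehat\Sigma+\lambda I)y\lesssim\|y\|_\Sigma^2$, and we take $y'_{i,l}=y_i$. ∎

### A.4 Proof of Lemma 4.3

If Stage 1 is skipped, then $g=r$, and (5) holds with $\delta=1$ by Cauchy–Schwarz. So assume $n^2\ge N$, which gives $\bar n=\rho n=\rho^2N$. Steps 1–3 treat the recursion, and Step 4 treats the variant.

We use Lemma B.1 and its notation, with $b_t=\phi r$ and
$$G_t=\phi\psi^\top-\psi\phi^\top+\sum_j\lambda_j\psi_j\psi_j^\top,\qquad\|y\|_G^2=\sum_j\lambda_j\|\psi_j^\top y\|_2^2+\frac{|y|^2}T.$$
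Give $\phi$ the index $\circ$, with $\psi_\circ=\phi$, $\lambda_\circ=1$ and $c_\circ=1/\rho$. Sums over $j$ exclude $\circ$. By Lemma 4.2, every index $i$, including $\circ$, satisfies
$$|\psi_i|^2\lesssim c_i,\qquad\lambda_i\|\psi_i^\top y\|_2^2\lesssim\|y\|_G^2,\qquad\|\psi_i^\top y\|_\infty^2\lesssim nc_i\|y\|_G^2.\tag{11}$$

Let $p\in\{1/(1-2s),2\}$, with conjugate exponent $p'$. Then $2s\le1/p'\le1/p$. For $\Theta\succeq0$, interpolation between $L^1$ and $L^\infty$ bounds $\|\psi_i^\top\Theta\psi_i\|_p$ by $\lambda_i^{-1/p}(nc_i)^{1/p'}\operatorname{tr}(G\Theta)$, up to logarithms. Since $\lambda_j^{-1/p}(nc_j)^{1/p'}=t_j^{1/p'-2s}\bar n^{1/p'}$, we get
$$\|\psi_j^\top\Theta\psi_j\|_p\lesssim\bar n^{1/p'}\operatorname{tr}(G\Theta),\qquad\|\phi^\top\Theta\phi\|_p\lesssim N^{1/p'}\operatorname{tr}(G\Theta).\tag{12}$$

**Step 1: The fixed point.** Use (2) with $t=s$ to build a vector $\xi'$ with zero $\phi$-block. Its $V$-part expands $V^*$. Its $q$-part expands $Q^*$ if $\beta\ge d/4$, and $V^*(x)$ otherwise. At each level,
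$$\lambda_j2^{-2js}=\frac{2^{j(1-2s)}}{nc_j}=\delta^2,$$
so $\|\xi'\|_G\lesssim\delta$.

The ratio $dP^*/dP^e$ vanishes on $\{Q^*<V^*\}$. By Assumption 4.1, this set has $P^b$-measure at most $\zeta^2$, so $\|Q^*-V^*\|_2\le C\zeta$. Under either condition of case 1, the Bellman equation now gives $\|\mathbb E[r-\psi^\top\xi'\mid z]\|_2\le C\delta$.

For $y=\xi_*-\xi'$, it follows that
$$\|y\|_G^2=\int\phi^\top y\,(r-\psi^\top\xi')\,d\nu-\sum_j\lambda_j\int\psi_j^\top y\;\psi_j^\top\xi'\,d\nu-\frac{y^\top\xi'}T\lesssim\delta\|y\|_G.$$
Thus $\|\xi_*\|_G\lesssim\delta$ and $\operatorname{tr}(G\Xi_0)\lesssim\delta^2$.

**Step 2: Pointwise second moments.** Put $v=\sum_j\psi_j^\top\Xi\psi_j$ and $v_\circ=\phi^\top\Xi\phi$. Both functions are bounded, since the recursion has finitely many steps with bounded inputs. Each transition is independent of the current iterate, so
$$\Gamma\lesssim\int(1+v)\,\phi\phi^\top d\nu+\sum_j\int(v_\circ+v)\,\psi_j\psi_j^\top d\nu.\tag{13}$$

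For any two indices $i,l$, define the kernel
$$\mathcal K_{il}(o,\tilde o)=\int_0^\infty\big(\psi_i(o)^\top W_\tau\psi_l(\tilde o)\big)^2d\tau.$$
By (11) and (17), its integral in $o$ is $\lesssim c_l/\lambda_i$, and its integral in $\tilde o$ is $\lesssim c_i/\lambda_l$. Schur's test bounds its norm on $L^p$ by $(c_l/\lambda_i)^{1/p}(c_i/\lambda_l)^{1/p'}$, up to logarithms. For levels $i,j$, this gives
$$\|\mathcal K_{ij}\|\lesssim\rho\,t_j^{1/p-2s}t_i^{1/p'-2s}\le\rho,\qquad\|\mathcal K_{\circ j}\|\lesssim\rho^{1/p-1/p'}\le1,\qquad\|\mathcal K_{\circ\circ}\|\lesssim1/\rho.$$

The kernel $\mathcal K_{i\circ}$ needs a sharper bound, which is the purpose of Stage 0. Let $\bar\psi(z)=\int\mathsf A(z,\cdot)\,\psi\,d\nu$. Then $H\phi(z)=\phi(z)/(2T)-\bar\psi(z)/T$. So the function $f(\tau)=\psi_i(o)^\top W_\tau\phi(\tilde z)$ satisfies
$$f(0)=0,\qquad f'=-\frac f{2T}+\frac1T\,\psi_i(o)^\top W_\tau\bar\psi(\tilde z).$$
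Young's convolution inequality and Cauchy–Schwarz yield
$$\mathcal K_{i\circ}(o,\tilde o)\le4\int_0^\infty\big(\psi_i(o)^\top W_\tau\bar\psi(\tilde z)\big)^2d\tau\lesssim\sum_j\int\mathcal K_{ij}(o,\cdot)\,|\mathsf A(\tilde z,\cdot)|\,d\nu.$$
By Lemma 4.2, the kernel $|\mathsf A|$ has norm $\lesssim1$ on $L^p$. Hence $\|\mathcal K_{i\circ}\|\lesssim\rho$.

Let $X=\|v\|_p+\rho\|v_\circ\|_p$. Insert (12), (13) and the four kernel bounds into (18), and use $\rho N^{1/p'}\le\bar n^{1/p'}$. We obtain
$$X\lesssim\eta^{-1}\delta^2\bar n^{1/p'}+\eta\,(1+X).$$
The hidden factor does not depend on $\eta$, so for large $C_0$ the term $\eta X$ can be absorbed. As $\delta^2\bar n^{1/p'}\ge1$, the two choices of $p$ give
$$\|v\|_1\lesssim1,\qquad1+\|v\|_2+\rho\|v_\circ\|_2\lesssim\delta^2\sqrt{\bar n}.\tag{14}$$

We have $\bar v\lesssim1+v$, $\|(\chi^\top y)^2\|_2\le\sqrt N\|y\|_\Sigma^2$ and $\sqrt{\bar nN}=n$. So (14) proves the first two parts of (5).

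**Step 3: Fixed test functions.** For any $y$, the matrix $\Theta=\int_0^\infty W_\tau^\top yy^\top W_\tau\,d\tau$ satisfies $\operatorname{tr}(G\Theta)\le|y|^2$. By (13), Cauchy–Schwarz, (12) with $p=2$, and (14),
$$\operatorname{tr}(\Gamma\Theta)\lesssim\delta^2\sqrt{\bar n}\,\big(\sqrt N+\sqrt{\bar n}/\rho\big)|y|^2=2n\delta^2|y|^2.$$
Also $\|\Xi_0\|\le T\operatorname{tr}(G\Xi_0)\lesssim n\delta^2$. So (18) gives $\|\Xi\|\lesssim n\delta^2$.

Now let $y$ lie in the $\phi$-block. The same bounds with $\Theta=yy^\top$ give $y^\top\Gamma y\lesssim n\delta^2\|y\|_G^2\lesssim\delta^2|y|^2$. The left side of (19) equals $T^{-1}\mathbb E(\int h^\top y\,g\,d\nu)^2$. Therefore
$$\mathbb E\Big(\int h^\top y\;g\,d\nu\Big)^2\lesssim\delta^2|y|^2.\tag{15}$$
Lemma 4.2 converts (15) into the last part of (5).

**Step 4: The variant for $\beta\ge d/2$.** Here $\delta=\bar n^{-1/4}$ and $g$ is bounded, so only (15) needs proof. It suffices to show $\mathbb EF(q)\lesssim\delta^2$, where $F(Q)=|\int hg_Q\,d\nu|^2$. The net point nearest to $Q^*$ has $F\lesssim\delta^2$. It remains to bound $\mathbb E\max|\widehat F-F|$ over the net.

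We chain through nets with dyadic radii $t\ge\delta$. By Lemma B.2(c), there are at most $\exp(Ct^{-2})$ links at radius $t$. Centering the two empirical means splits $\widehat F-F$ into two linear terms and one bilinear term.

The linear terms are empirical processes indexed by the functions $g_Q(o)\int\mathsf A(z,\cdot)g_Q\,d\nu$. By Lemma 4.2, these are bounded and Lipschitz in $Q$ for the supremum norm, with constants $\lesssim1$. Hoeffding's inequality bounds the contribution of each radius by $n^{-1/2}\le\delta^2$, up to logarithms.

For the bilinear term, symmetrize in both halves. If each half has size $n_1$, this gives
$$\sum_{i,j}\sigma_i\tilde\sigma_j\mathbf A_{ij}\,g_Q(o_i)\,g_Q(\tilde o_j),\qquad\mathbf A_{ij}=\mathsf A(z_i,\tilde z_j)/n_1^2.$$
The matrix of a link at radius $t$ has Frobenius norm at most $Ct\|\mathbf A\|_F$ and operator norm at most $Ct\|\mathbf A\|$. By Lemma B.2(b), the conditional expected maximum is $\lesssim\|\mathbf A\|_F+\|\mathbf A\|/\delta$.

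Lemma 4.2 gives $\mathbb E\|\mathbf A\|_F^2\lesssim N/n^2=\delta^4$. Lemma B.2(a) gives $\mathbb E\|\sum_ih(z_i)h(z_i)^\top\|\lesssim N$, and hence $\mathbb E\|\mathbf A\|\lesssim\delta^4$. The total is $\lesssim\delta^2$. ∎

### A.5 Proof of Theorem 4.2

Condition on a Stage 0 sample as in Lemma 4.2, and ignore the safeguards for now. We use only (5), so the argument also covers a skipped Stage 1, with $\delta=1$ and $K=N$.

Apply Lemma B.1 to Stage 2 given $g$, and then average over $g$. We keep the notation $\Xi,\Xi_0,\Gamma$ for the averaged matrices. Here $G=\Sigma+I/T$ and $\xi_*=G^{-1}\int\chi g\,d\nu$. The last part of (5) gives $\mathbb E\xi_*\xi_*^\top\lesssim\delta^2G^{-1}$, and Cauchy–Schwarz gives $\|\xi_*\|_G\le\|g\|_2$. Hence
$$\|\Xi_0\|\lesssim N\delta^2,\qquad\operatorname{tr}(G\Xi_0)\lesssim1.$$

Next,
$$\Gamma\preceq\frac2\rho\int\bar v\,\chi\chi^\top d\nu+2\int(\chi^\top\Xi\chi)\,\chi\chi^\top d\nu.$$
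By (5), the first term is $\lesssim N\delta^2G$ and has trace $\lesssim1/\rho$. The second is at most $2\|\Xi\|G$ and has trace at most $2\operatorname{tr}(G\Xi)$. Insert these bounds into (18), use (17), and absorb the terms multiplied by $\eta$. This gives
$$\|\Xi\|\lesssim N\delta^2,\qquad\Gamma\lesssim N\delta^2G,\qquad\operatorname{tr}(G\Xi)\lesssim1/\rho.$$
For $f=\chi^\top y$, we also have $y^\top\Gamma y\lesssim\|f\|_\infty^2/\rho$. So (19) becomes
$$\mathbb E\Big(\int f(g-u)\,d\nu\Big)^2\lesssim\min\Big\{\frac{\|f\|_\infty^2}n,\ \delta^2\|y\|_G^2\Big\}+\frac{\delta^2|y|^2}N.\tag{16}$$

Let $t=\min\{\alpha/d,1/2\}$. Expand $w^e$ by (2) up to level $\lfloor\log_2K\rfloor$. This gives a bounded function $w_K=\chi^\top y$ with $|y|^2\lesssim K^{1-2t}$. By (16), its contribution to (4) is $\lesssim n^{-1/2}+K^{-t}$ in expectation.

The remainder $\omega=w^*-w_K$ satisfies $\|\omega\|_2\le\Psi\zeta+CK^{-t}$. Now take $y=G^{-1}\int\chi\omega\,d\nu$ and $f=\chi^\top y$. Then $\|f\|_2\le\|y\|_G\le\|\omega\|_2$, and
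$$\int\omega(g-u)\,d\nu=\int(\omega-f)g\,d\nu+\int f(g-u)\,d\nu-\frac{y^\top\bar\xi}T.$$
Each of the three terms has second moment $\lesssim\|\omega\|_2^2$. This follows from (5), (16) and the bound on $\|\Xi\|$, respectively. Since $K^{-1/2}\le n^{-1/2}$, the claimed rate follows from (4).

It remains to account for the safeguards. Stage 2 runs out of transitions with probability at most $e^{-cn}$. Both recursions have dimension $\lesssim N^2$ and $\|\Xi\|\lesssim N$, so $\mathbb E\|\widehat Q\|_\infty^2\lesssim N^3$. The norm safeguard is therefore triggered with probability $\lesssim1/N$. In both cases the output zero has bounded loss. Failure of Lemma 4.2 contributes at most $CN^2\cdot N^{-3}$. ∎

## Appendix B. Auxiliary Results

**Lemma B.1.** In (3), let $\eta\le1/4$ and $\Delta_t=b_t-G_t\xi_t$. Suppose that the pairs $(b_t,G_t)$ are bounded and i.i.d., and that $y^\top(\mathbb EG_t)y\ge0$ for all $y$. Define
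$$G=\mathbb EG_t+\frac IT,\quad\|y\|_G^2=y^\top Gy,\quad\xi_*=G^{-1}\mathbb Eb_t,\quad H=G-\frac I{2T},\quad W_\tau=e^{-\tau H},$$
$$\Xi=\frac1T\sum_{t<T}\mathbb E\xi_t\xi_t^\top,\qquad\Gamma=\frac1T\sum_{t<T}\mathbb E\Delta_t\Delta_t^\top,\qquad\Xi_0=\xi_*\xi_*^\top+\frac1T\int_0^\infty W_\tau\xi_*\xi_*^\top W_\tau^\top d\tau.$$
Then $\|W_\tau\|\le e^{-\tau/(2T)}$, $\operatorname{tr}(G\Xi_0)\le2\|\xi_*\|_G^2$ and $\mathbb E\bar\xi\bar\xi^\top\preceq2\Xi$. Moreover,
$$\int_0^\infty\|W_\tau y\|_G^2\,d\tau\le|y|^2,\qquad\int_0^\infty\|W_\tau^\top y\|_G^2\,d\tau\le|y|^2,\tag{17}$$
$$\Xi\preceq\frac4\eta\,\Xi_0+4\eta\int_0^\infty W_\tau\Gamma W_\tau^\top d\tau,\tag{18}$$
$$\mathbb E\big(y^\top(\mathbb Eb_t-(\mathbb EG_t)\bar\xi)\big)^2\le C\Big(\frac{y^\top\Gamma y}T+\frac{y^\top\Xi y}{\eta^2T^2}\Big).\tag{19}$$

*Proof.* We have $\frac d{d\tau}|W_\tau y|^2\le-\|W_\tau y\|_G^2\le-|W_\tau y|^2/T$, and likewise for $W_\tau^\top$. This gives (17) and the bounds on $W_\tau$ and $\Xi_0$. The averaging weights $\omega_t$ in (3) sum to one and are at most $2/T$, so Jensen's inequality gives the bound on $\bar\xi$.

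Let $C_t=\mathbb E(\xi_t-\xi_*)(\xi_t-\xi_*)^\top$, and let $\bar C$ be its average over $t<T$. Then
$$C_{t+1}=C_t-\eta(GC_t+C_tG^\top)+\eta^2\,\mathbb E(\Delta_t-\xi_t/T)(\Delta_t-\xi_t/T)^\top.$$
Sum over $t$, drop $C_T\succeq0$, and use $\Xi\preceq2\bar C+2\xi_*\xi_*^\top$. This yields
$$G\bar C+\bar CG^\top\preceq\frac{\xi_*\xi_*^\top}{\eta T}+2\eta\Gamma+\frac{4\eta}{T^2}\big(\bar C+\xi_*\xi_*^\top\big).$$
Therefore $H\bar C+\bar CH^\top\preceq2\xi_*\xi_*^\top/(\eta T)+2\eta\Gamma$. Since $\bar C=\int_0^\infty W_\tau(H\bar C+\bar CH^\top)W_\tau^\top d\tau$, (18) follows.

Summation by parts gives
$$\sum_{t<T}\omega_t\Delta_t=\frac2{\eta T(T-1)}\sum_{t<T}\xi_t+\frac{\bar\xi}T.$$
The left side differs from $\mathbb Eb_t-(\mathbb EG_t)\bar\xi$ by a martingale sum whose covariance is at most $4\Gamma/T$. This proves (19). ∎

**Lemma B.2.** The following results are standard.

(a) (Matrix Chernoff [15].) Let $S$ be a sum of independent positive semidefinite $k\times k$ matrices, each of norm at most $R$. Then $\mathbb E\|S\|\le C(\|\mathbb ES\|+R\log2k)$. If $\mathbb ES=I$, then $\Pr(\|S-I\|>1/2)\le2ke^{-c/R}$.

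(b) (Hanson–Wright [16].) For independent vectors $\sigma,\tilde\sigma$ of independent uniform signs, a fixed matrix $\mathbf A$ and $t>0$,
$$\Pr\big(|\sigma^\top\mathbf A\tilde\sigma|>C(\sqrt t\,\|\mathbf A\|_F+t\|\mathbf A\|)\big)\le2e^{-t}.$$

(c) (Theorem 2.7.1 of [17].) For $0<t\le1$, the class $\mathcal H^\beta$ has a $t$-net in the supremum norm with at most $\exp(Ct^{-d/\beta})$ elements.

## References

[1] L. Kang, J. Z. Yang, C. Yuan, C. Zhong. Deep weighted Bellman residual minimization for $Q^*$ estimation. arXiv:2609.34593, 2026.

[2] T. Xie, N. Jiang. $Q^*$ approximation schemes for batch reinforcement learning: a theoretical comparison. UAI, 2020.

[3] M. Uehara, J. Huang, N. Jiang. Minimax weight and Q-function learning for off-policy evaluation. ICML, 2020.

[4] L. van der Laan, N. Kallus. Fitted Q-evaluation without Bellman completeness via occupancy weighting. arXiv:2512.23805.

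[5] X. Chen, Z. Qi. On well-posedness and minimax optimal rates of nonparametric Q-function estimation in off-policy evaluation. ICML, 2022.

[6] X. Chen, Y. Jiao, L. Kang, J. Z. Yang, C. Zhong. Offline deep $Q^*$ estimation with diffusion models. arXiv:2608.14401, 2026.

[7] J. Robins, E. Tchetgen Tchetgen, L. Li, A. van der Vaart. Semiparametric minimax rates. Electron. J. Stat. 3, 2009.

[8] S.-O. Chan, I. Diakonikolas, G. Valiant, P. Valiant. Optimal algorithms for testing closeness of discrete distributions. SODA, 2014.

[9] B. Bhattacharya, G. Valiant. Testing closeness with unequal sized samples. NeurIPS, 2015.

[10] Y. Wu, P. Yang. Polynomial methods in statistical inference: theory and practice. Found. Trends Commun. Inf. Theory 17, 2020.

[11] P. M. Aronow, P. Lopatto. Nearly-minimax variance estimation under rough random design. arXiv:2607.13170, 2026.

[12] D. Foster, A. Krishnamurthy, D. Simchi-Levi, Y. Xu. Offline reinforcement learning: fundamental barriers for value function approximation. COLT, 2022.

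[13] R. Sutton, H. Maei, D. Precup, S. Bhatnagar, D. Silver, C. Szepesvári, E. Wiewiora. Fast gradient-descent methods for temporal-difference learning with linear function approximation. ICML, 2009.

[14] A. Dieuleveut, F. Bach. Nonparametric stochastic approximation with large step-sizes. Ann. Statist. 44, 2016.

[15] J. Tropp. An introduction to matrix concentration inequalities. Found. Trends Mach. Learn. 8, 2015.

[16] M. Rudelson, R. Vershynin. Hanson–Wright inequality and sub-gaussian concentration. Electron. Commun. Probab. 18, 2013.

[17] A. van der Vaart, J. Wellner. Weak Convergence and Empirical Processes. Springer, 1996.
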